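\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label={(\roman*)},topsep=3pt}

\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Product Space Reformulation with Reduced Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Campoy's theorem, which turns an inclusion with $r$ maximally monotone operators on a Hilbert space $\Hi$ into an inclusion with two operators $\bs B$ and $\bs K$ on $\Hi^{r-1}$. The point is that $\bs K$ and $\bs B+\bs K$ are obtained by one and the same lifting, from the last operator and from the sum of all the operators, respectively. A single lemma on this lifting then yields the zeros, the resolvents and the monotonicity properties. The argument uses only the definitions, and in particular neither Minty's theorem nor any sum rule. It extends the formula for the resolvent of $\bs B+\bs K$ from the diagonal to the whole space. It also gives the exact strong monotonicity constant of $\bs K$, which lacks a factor $1/(r-1)$ in the original statement.

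\paragraph{\small Keywords} Product space reformulation $\cdot$ Monotone inclusions $\cdot$ Resolvent $\cdot$ Parallel composition $\cdot$ Splitting algorithm
\paragraph{\small MSC\,2020:} 47H05 $\cdot$ 47J25 $\cdot$ 49M27
\end{abstract}

\section{Introduction}

Let $A_1,\ldots,A_r$, with $r\geq 2$, be maximally monotone operators on a real Hilbert space $\Hi$. Two basic tasks in optimization are to solve the inclusion
\begin{equation}\label{prob:zero}
0\in A_1(x)+\cdots+A_r(x)
\end{equation}
and, given $q\in\Hi$, to compute
\begin{equation}\label{prob:res}
p\in J_{A_1+\cdots+A_r}(q),
\end{equation}
with access only to the resolvents of the individual operators. Methods such as the Douglas--Rachford algorithm handle two operators, so one first passes to a two-operator problem in a product space. Pierra's construction~\cite{Pierra} does this in $\Hi^r$. Campoy~\cite[Theorem~3.3]{Campoy} proved that $\Hi^{r-1}$ is enough: one operator, $\bs B$, is the product of $A_1,\ldots,A_{r-1}$, and the other, $\bs K$, combines $A_r$ with the normal cone to the diagonal. The decomposition goes back to Kruger (see~\cite[Section~3.3]{BSW}), and Condat et al.~\cite{Condat} have a related device for minimization problems.

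The proof in~\cite{Campoy} quotes the properties of Pierra's reformulation and a rule expressing the resolvent of certain sums as a composition of resolvents~\cite[Proposition~23.32(i)]{BC17}. It adds two lemmas on uniform monotonicity, and it treats the zeros and the resolvent of $\bs B+\bs K$ by two separate double inclusions. The most direct later treatment that we know is that of Alcantara and Takeda~\cite[Section~3]{AT}, who work with a weighted variant of $\bs K$. They pointed out the role played by the convexity of the sets $A_r(x)$. By three double inclusions, they find the zeros of their reformulation, identify their operator with $\bs K$, and compute its resolvent \cite[Theorem~2, Propositions~1 and~3]{AT}. To reach the full theorem from these three statements, one still has to prove the monotonicity properties, maximality, and the formula for the resolvent of $\bs B+\bs K$.

In this note we replace these separate verifications by one observation. A vector $(u_1,\ldots,u_{r-1})$ belongs to $\bs K(p,\ldots,p)$ exactly when $\sum_i u_i\in A_r(p)$, and it belongs to $(\bs B+\bs K)(p,\ldots,p)$ exactly when $\sum_i u_i\in (A_1+\cdots+A_r)(p)$. Thus $\bs K$ and $\bs B+\bs K$ are two instances of one construction, which we call the lift. The zeros of a lift can be read off from its definition, and the two resolvent formulas become the same two-line computation. Maximality is checked directly, so no result of monotone operator theory has to be quoted.

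We prove every assertion of \cite[Theorem~3.3]{Campoy}, with one necessary correction. That theorem says that $\bs K$ is $\mu$-strongly monotone if $A_r$ is. For $r\geq3$ this is false (see Remark~\ref{rem:constant}), and we prove it with the exact constant $\mu/(r-1)$.

The lift itself is not new. It is the parallel composition, in the sense of Becker and Combettes~\cite{BeckerCombettes}, with the diagonal embedding. Up to scaling, its resolvent and its maximality are covered by the theory of resolvent compositions of Combettes~\cite{Combettes} and Cornejo~\cite[Propositions~3.2(i) and~3.4(ii), Corollary~4.5(ii)]{Cornejo}, where the latter derives maximality from Minty's theorem. The description of $\bs K$ as a lift is implicit in \cite[Remark~1 and Proposition~1]{AT}. Our contribution is to treat $\bs B+\bs K$ as a lift too, and to obtain from this a complete proof from first principles.

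Section~\ref{sec:prelim} fixes the notation. The lemma on lifts is proved in Section~\ref{sec:lift}, and the theorem is deduced from it in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Operators}

For a set-valued operator $A:\Hi\tto\Hi$ we write $\gra A:=\{(x,u):u\in A(x)\}$ and $\zer A:=\{x:0\in A(x)\}$. For $\gamma>0$, the \emph{resolvent} $J_{\gamma A}:=(\Id+\gamma A)^{-1}$ is regarded as a set-valued operator, so that
\begin{equation*}
p\in J_{\gamma A}(x)\quad\iff\quad \tfrac1\gamma(x-p)\in A(p).
\end{equation*}

\begin{definition}[Monotonicity]
Consider, for a function $\phi:\R_+\to[0,+\infty]$, the condition
\begin{equation}\label{eq:mono}
\langle x-y,u-v\rangle\geq\phi(\|x-y\|),\quad\forall (x,u),(y,v)\in\gra A.
\end{equation}
We call $A$ \emph{monotone} if \eqref{eq:mono} holds with $\phi=0$; \emph{uniformly monotone} with modulus $\phi$ if it holds with an increasing $\phi$ that vanishes only at $0$; and \emph{$\mu$-strongly monotone}, for $\mu>0$, if it holds with $\phi(t)=\mu t^2$. We call $A$ \emph{maximally monotone} if it is monotone and no pair can be added to its graph without destroying monotonicity; that is, if for all $x,u\in\Hi$,
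\begin{equation}\label{eq:max}
u\in A(x)\quad\iff\quad \langle x-y,u-v\rangle\geq0,\quad\forall (y,v)\in\gra A.
\end{equation}
\end{definition}

By \eqref{eq:max}, a maximally monotone operator has a nonempty graph. Its values $A(x)$ are convex, because the conditions on the right are affine inequalities in $u$.

\subsection{The diagonal}

Put $m:=r-1$ and give $\Hi^m$ the inner product $\langle\bs x,\bs u\rangle:=\sum_{i=1}^m\langle x_i,u_i\rangle$. Define the linear maps $\bs j:\Hi\to\Hi^m$ and $s:\Hi^m\to\Hi$ by
\begin{equation*}
\bs j(p):=(p,\ldots,p)\quad\text{and}\quad s(\bs u):=u_1+\cdots+u_m,
\end{equation*}
and let $\bs D:=\bs j(\Hi)$ be the \emph{diagonal}. Then
\begin{equation}\label{eq:adj}
\langle\bs j(p),\bs u\rangle=\langle p,s(\bs u)\rangle,\qquad s(\bs j(p))=mp,\qquad \|\bs j(p)\|=\sqrt m\,\|p\|.
\end{equation}
The first identity shows that $\bs D^\perp=\ker s$. Since $\bs D$ is a subspace, its \emph{normal cone} is therefore $N_{\bs D}(\bs x)=\ker s$ for $\bs x\in\bs D$, and $N_{\bs D}(\bs x)=\emptyset$ otherwise.

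\section{Product space reformulation for monotone inclusions}

\subsection{Lifting an operator to the product space}\label{sec:lift}

\begin{definition}[Lift]
The \emph{lift} of $T:\Hi\tto\Hi$ is the operator $\widehat T:\Hi^m\tto\Hi^m$ that is empty off $\bs D$ and is given on $\bs D$ by
\begin{equation}\label{eq:lift}
\bs u\in\widehat T(\bs j(p))\quad\iff\quad s(\bs u)\in T(p).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:lift}
For every operator $T:\Hi\tto\Hi$ and every $\gamma>0$, the following hold.
\begin{enumerate}
\item\label{l:zer} $\zer\widehat T=\bs j(\zer T)$.
\item\label{l:res} $J_{\gamma\widehat T}(\bs x)=\bs j\big(J_{\frac{\gamma}{m}T}\big(\frac1m s(\bs x)\big)\big)$ for all $\bs x\in\Hi^m$.
\item\label{l:mono} $T$ satisfies \eqref{eq:mono} with $\phi$ if and only if $\widehat T$ satisfies it with $\phi(\cdot/\sqrt m)$.
\item\label{l:max} If $T$ is maximally monotone, then so is $\widehat T$.
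\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:zer}: Take $\bs u=\bs 0$ in \eqref{eq:lift}.

\ref{l:res}: Both sides are subsets of $\bs D$, and \eqref{eq:lift} with $\bs u=\frac1\gamma(\bs x-\bs j(p))$ gives
\begin{equation*}
\bs j(p)\in J_{\gamma\widehat T}(\bs x)\iff \tfrac1\gamma\big(s(\bs x)-mp\big)\in T(p)\iff p\in J_{\frac\gamma mT}\big(\tfrac1m s(\bs x)\big).
\end{equation*}

\ref{l:mono}: Since $s$ is surjective, the map $(\bs j(p),\bs u)\mapsto(p,s(\bs u))$ sends $\gra\widehat T$ onto $\gra T$. The claim follows because, by \eqref{eq:adj}, $\|\bs j(p)-\bs j(q)\|=\sqrt m\,\|p-q\|$ and
\begin{equation}\label{eq:pair}
\langle\bs j(p)-\bs j(q),\bs u-\bs v\rangle=\langle p-q,s(\bs u)-s(\bs v)\rangle.
\end{equation}

\ref{l:max}: By \ref{l:mono}, $\widehat T$ is monotone. Suppose that $\langle\bs x-\bs y,\bs u-\bs v\rangle\geq0$ for all $(\bs y,\bs v)\in\gra\widehat T$. Write $\bs x=\bs j(p)+\bs n$, where $p:=\frac1m s(\bs x)$ and hence $\bs n\in\ker s=\bs D^\perp$. Fix one pair $(\bs y,\bs v)$ in the nonempty set $\gra\widehat T$. For every $t\in\R$ the pair $(\bs y,\bs v+t\bs n)$ also lies in $\gra\widehat T$, so
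\begin{equation*}
0\leq\langle\bs x-\bs y,\bs u-\bs v-t\bs n\rangle=\langle\bs x-\bs y,\bs u-\bs v\rangle-t\|\bs n\|^2.
\end{equation*}
This forces $\bs n=\bs 0$, that is, $\bs x=\bs j(p)$. Now \eqref{eq:pair} and the surjectivity of $s$ turn our assumption into $\langle p-q,s(\bs u)-w\rangle\geq0$ for all $(q,w)\in\gra T$. By \eqref{eq:max}, $s(\bs u)\in T(p)$, which means that $\bs u\in\widehat T(\bs x)$.
\end{proof}

\subsection{The reformulation with reduced dimension}\label{sec:main}

We can now prove \cite[Theorem~3.3]{Campoy}. Recall that $m=r-1$.

\begin{theorem}[Campoy's reformulation]\label{t:main}
Given maximally monotone operators $A_1,\ldots,A_r:\Hi\tto\Hi$, define $\bs B,\bs K:\Hi^m\tto\Hi^m$ by
\begin{align*}
\bs B(\bs x)&:=A_1(x_1)\times\cdots\times A_m(x_m),\\
\bs K(\bs x)&:=\tfrac1mA_r(x_1)\times\cdots\times\tfrac1mA_r(x_m)+N_{\bs D}(\bs x).
\end{align*}
For all $\gamma>0$ and $\bs x=(x_1,\ldots,x_m)\in\Hi^m$, the following hold.
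\begin{enumerate}
\item\label{t:B} $\bs B$ is maximally monotone, and $J_{\gamma\bs B}(\bs x)=J_{\gamma A_1}(x_1)\times\cdots\times J_{\gamma A_m}(x_m)$.
\item\label{t:K} $\bs K$ is maximally monotone, and
\begin{equation*}
J_{\gamma\bs K}(\bs x)=\bs j\Big(J_{\frac\gamma mA_r}\Big(\frac1m\sum_{i=1}^m x_i\Big)\Big).
\end{equation*}
Moreover, $A_r$ is uniformly monotone with modulus $\phi$ (resp.\ $\mu$-strongly monotone) if and only if $\bs K$ is uniformly monotone with modulus $\phi(\cdot/\sqrt m)$ (resp.\ $\frac\mu m$-strongly monotone).
\item\label{t:zer} $\zer(\bs B+\bs K)=\bs j\big(\zer\big(\sum_{i=1}^rA_i\big)\big)$.
\item\label{t:res} $J_{\gamma(\bs B+\bs K)}(\bs x)=\bs j\big(J_{\frac\gamma m\sum_{i=1}^rA_i}\big(\frac1m\sum_{i=1}^m x_i\big)\big)$. In particular,
\begin{equation*}
J_{\gamma(\bs B+\bs K)}(\bs j(x))=\bs j\big(J_{\frac\gamma m\sum_{i=1}^rA_i}(x)\big),\quad\forall x\in\Hi.
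\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:B}: The argument is the standard one for products. The inclusion $\bs x\in\bs p+\gamma\bs B(\bs p)$ splits into its $m$ coordinates, which gives the resolvent. Adding the monotonicity inequalities of $A_1,\ldots,A_m$ shows that $\bs B$ is monotone. Let $(\bs x,\bs u)\notin\gra\bs B$. If $u_i\in A_i(x_i)$, put $(y_i,v_i):=(x_i,u_i)$. Otherwise, use \eqref{eq:max} to choose $(y_i,v_i)\in\gra A_i$ with $\langle x_i-y_i,u_i-v_i\rangle<0$. The second case occurs at least once, so $(\bs y,\bs v)\in\gra\bs B$ satisfies $\langle\bs x-\bs y,\bs u-\bs v\rangle<0$. Hence $\bs B$ is maximally monotone.

\ref{t:K}--\ref{t:res}: We claim that
\begin{equation}\label{eq:key}
\bs K=\widehat{A_r}\qquad\text{and}\qquad\bs B+\bs K=\widehat{S},\quad\text{where } S:=\textstyle\sum_{i=1}^rA_i.
\end{equation}
All four operators are empty off $\bs D$. At a point $\bs j(p)$, the values of $\bs K$ and $\bs B+\bs K$ are unchanged by adding $\ker s$, because they have $N_{\bs D}(\bs j(p))=\ker s$ as a summand. Each value is therefore the full preimage under $s$ of its own image under $s$. Since $A_r(p)$ is convex, these images are
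\begin{align*}
s\big(\bs K(\bs j(p))\big)&=\tfrac1mA_r(p)+\cdots+\tfrac1mA_r(p)=A_r(p),\\
s\big((\bs B+\bs K)(\bs j(p))\big)&=A_1(p)+\cdots+A_m(p)+A_r(p)=S(p).
\end{align*}
This proves \eqref{eq:key}. Now \ref{t:K} is Lemma~\ref{lem:lift}\ref{l:res}--\ref{l:max} for $T=A_r$, while \ref{t:zer} and \ref{t:res} are Lemma~\ref{lem:lift}\ref{l:zer} and~\ref{l:res} for $T=S$.
\end{proof}

Items \ref{t:zer} and \ref{t:res} (the latter with $\gamma=m$) reduce problems \eqref{prob:zero} and \eqref{prob:res} to the pair $(\bs B,\bs K)$, whose resolvents are given by \ref{t:B} and \ref{t:K}.

\begin{remark}[On the strong monotonicity constant]\label{rem:constant}
Take $\Hi=\R$ and $A_r=\mu\Id$. The pairs $(\bs 0,\bs 0)$ and $(\bs j(1),\frac\mu m\bs j(1))$ lie in $\gra\bs K$, and
\begin{equation*}
\big\langle\bs j(1),\tfrac\mu m\bs j(1)\big\rangle=\tfrac\mu m\|\bs j(1)\|^2<\mu\|\bs j(1)\|^2\quad\text{if } m\geq2.
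\end{equation*}
So the constant $\mu$ stated in \cite[Theorem~3.3(ii)]{Campoy} is wrong for $r\geq3$. The equivalence in Theorem~\ref{t:main}\ref{t:K} shows that the factor $1/(r-1)$ is exact for every $A_r$. The convergence theorems in \cite[Section~5]{Campoy} do not use the value of this constant and are unaffected.
\end{remark}

\begin{remark}[On Minty's theorem]
The resolvent formulas were proved as identities between sets, and the completeness of $\Hi$ was never used. Theorem~\ref{t:main} thus holds in every real inner product space. In a Hilbert space, the resolvents of the given operators $A_i$ are single-valued and everywhere defined by Minty's theorem~\cite[Theorem~21.1]{BC17}, so the formulas in \ref{t:B} and \ref{t:K} are equalities between points, as they are written in~\cite{Campoy}. In \ref{t:res}, both sides may be empty, since $\sum_{i=1}^rA_i$ need not be maximally monotone.
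\end{remark}

\end{document}
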